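# Online Attention in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In autoregressive attention, key–value pairs arrive one at a time, and each query must be answered before the next input is known. For every fixed $d\ge5$ and $\varepsilon>0$, we process $n$ insertions and $n$ adaptive queries in $O(n^{e_d+\varepsilon})$ word operations with high probability, where
$$e_d\le 2-\frac{4}{\sqrt{8d+9}-1}=2-\frac{\sqrt2+o(1)}{\sqrt d}.$$
Inputs are $O(\log n)$-bit rationals, values lie in $[-1,1]$, and the additive error is inverse polynomial. The previous exponent, even with all queries given in advance, was $2-2/(\lfloor d/2\rfloor+1)$. We improve it for every $d\ge6$, reaching $4/3$ in dimension six and $3/2$ in dimension nine. When $d=6$, or $d=m(m+3)/2$ for an integer $m\ge2$, we prove a matching lower bound for subtraction-free linear circuits.

The algorithm exploits the nonnegativity of score deficits. A zero of the deficit matrix is either handled by a low-dimensional partition or lies near an incidence with a high-dimensional flat. Repeated tangential projection handles these incidences. A minimax argument makes the resulting disjoint summaries independent of the queries.

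## 1 Introduction

Given keys $k_j\in\mathbb R^d$ and values $v_j\in[-1,1]$, the attention output at a query $q\in\mathbb R^d$ is
$$\operatorname{Att}(q)=\frac{\sum_j e^{\langle q,k_j\rangle}v_j}{\sum_j e^{\langle q,k_j\rangle}}. \tag{1}$$
In the *batch* problem, $n$ keys and $n$ queries are given together. In the *online* problem, the sums range over the keys inserted so far, and later inputs may depend on earlier answers.

In three dimensions the batch problem takes $n^{1+o(1)}$ time [17]. That proof depends on sampled convex hulls having linear size, and it leaves higher dimensions open. A hull in $\mathbb R^d$ can have order $n^{\lfloor d/2\rfloor}$ faces, and the parameter $\lfloor d/2\rfloor$ governs the known bounds. We replace it by a parameter close to $\sqrt{2d}$, and we do so online.

For $d\ge5$, let $m_d$ be the positive root of $m(m+3)/2=d$, except that $m_6=2$. Put
$$e_d=2-\frac2{m_d+1}.$$

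▶ **Theorem 1.1 (Online attention).** *Fix $d\ge5$, $c\ge1$ and $\varepsilon>0$. Suppose that $n$ is given, all inputs are rationals of at most $c\log_2n$ bits, and values lie in $[-1,1]$. A randomised data structure on a RAM with $O(\log n)$-bit words supports $n$ key–value insertions in $O(n^{e_d+\varepsilon})$ total time. It always answers queries with additive error at most $n^{-c}$. With probability at least $1-1/n$, every query takes $O(n^{e_d-1+\varepsilon})$ time, even if the operations are chosen adaptively.*

Let $\alpha(d)$ be the optimal word-RAM exponent of the batch problem, as defined in [17]. Theorem 1.1 gives $\alpha(d)\le e_d$.

| $d$ | 5 | 6 | 7 | 8 | 9 | 14 | 20 | 65 |
|---|---|---|---|---|---|---|---|---|
| Batch [12] | 4/3 | 3/2 | 3/2 | 8/5 | 8/5 | 7/4 | 20/11 | 64/33 |
| Online, $e_d$ | 4/3 | 4/3 | 1.434 | 1.470 | 3/2 | 8/5 | 5/3 | 20/11 |

For fixed queries and keys, (1) is linear in the values. A *subtraction-free circuit* is an acyclic network with inputs $v_1,\dots,v_n$ whose nodes form sums with nonnegative real weights. It may have any depth and may depend arbitrarily on the queries and keys. It *computes attention* if its $n$ outputs have error at most $n^{-10}$ for all $v\in[-1,1]^n$.

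▶ **Theorem 1.2 (Circuit bounds).** *Fix $d\ge5$ and $\varepsilon>0$. Every batch instance with $O(\log n)$-bit rational coordinates has a subtraction-free circuit with $O(n^{e_d+\varepsilon})$ wires that computes attention. Some such instances require*
$$n^{2-2/(\lfloor m_d\rfloor+1)}/\operatorname{polylog} n$$
*wires. The exponents agree for $d=5,6,9,14,20,27,\dots$.*

**Previous work.** Gupta, Huang, Saha, Xu, and Ye [9] obtained the batch exponent $2-1/d$ by discarding small weights and summing polynomial moments. The paper [17] proved $\alpha(3)=1$ by sharing moments over enlarged sets of near-maximising keys. We use both ideas.

Huang and Chen [12] obtained expected time $\widetilde O(n^{2-2/(\lfloor d/2\rfloor+1)})$, and a static data structure in the plane. Their exponent is the classical one for maximum inner products, which comes from ray shooting in polytopes [14]. Our structure also finds exact maximum inner products of polynomially bounded integer vectors. The classical exponent was recently improved for Euclidean minimum spanning trees in $\mathbb R^3$ [18]. In every efficiently constructible growing dimension, maximum inner product needs $n^{2-o(1)}$ time under SETH [16].

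Squaring a hyperplane equation turns incidences in $\mathbb R^m$ into maxima in dimension $m(m+3)/2$. Erickson [8] and Afshani [1] used this lifting for halfspace lower bounds. Our lower bound combines it with the slab method of Chazelle [6] and a weighted form of Mehlhorn's argument [15]. The main contribution is the upper bound. It uses Guth's polynomial partitions [10] and tangential projections, a classical tool in the study of secant varieties (see [7]).

**How the geometry enters.** Write $H(q)=\max_j\langle q,k_j\rangle$. The deficits $H(q)-\langle q,k_j\rangle$ form a nonnegative matrix of rank at most $d+1$. We cover its small entries by disjoint rectangles on which all entries are small. Disjointness matters because (1) counts each key once.

By compactness, it suffices to treat the zeros of a nonnegative bilinear form. We subdivide the rows, using only the $a-1$ leading singular directions of each cell. For a typical zero, either this subdivision is efficient or its column almost annihilates an $a$-dimensional space attached to its row (Section 4).

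The second alternative is an incidence problem between points and flats (Section 3). If polynomial partitioning is inefficient for it, the columns have a large tangent space. We project that space away and repeat. In the simplest case, the dimensions used up are $m+1,m,\dots,1$. Their sum $\binom{m+2}2$ cannot exceed $d+1$, which explains $m_d$.

## 2 Rectangles and weights

Put $D=d+1$. Fix $0<\kappa<2/(m_d+1)$ and $0<\lambda\le1$. Throughout, $p,p'\ge0$ satisfy $p+p'=\kappa<2/3$.

For a bounded set $A\subset\mathbb R^r$, let $\operatorname{vol}A$ be the supremum of $|\det(x_1,\dots,x_r)|$ over $x_i\in A$. A *slab of width $w$* in $A$ is a set $\{x\in A:|g(x)|\le w\sup_A|g|\}$, where $g$ is a nonzero linear form. By John's theorem, its volume is $O(w\operatorname{vol}A)$.

Let $X,Y$ be bounded Borel sets with Borel measures $\mu,\nu$ of mass at most one. A Borel rectangle in $X\times Y$ has *weight*
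$$\operatorname{wt}(A\times B)=\mu(A)^{1-p}\,\nu(B)^{1-p'}\,(\operatorname{vol}A\operatorname{vol}B)^\lambda. \tag{2}$$
When $X$ consists of subspaces, we identify them with their orthogonal projection matrices and omit $\operatorname{vol}A$.

A *tiling* of $Z\subset X\times Y$ is a finite family of disjoint Borel rectangles whose union contains $Z$. Its weight is the sum of their weights. Call $Z$ *negligible* if it has tilings of arbitrarily small weight.

▶ **Lemma 2.1 (Unions).**

1. *Suppose $Z_1$ has a tiling of weight $\varepsilon_1$ with $N_1$ rectangles, and $Z_2$ has one of weight $\varepsilon_2$ with $N_2$ rectangles. Then $Z_1\cup Z_2$ has one of weight at most $\varepsilon_1+2^{N_1}\varepsilon_2$ with at most $N_1+2^{N_1}N_2$ rectangles. Hence finite unions of negligible sets are negligible.*
2. *If countably many Borel sets $X_i$ cover $X$, and each $Z\cap(X_i\times Y)$ is negligible, then $Z$ is negligible.*

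*Proof.* The complement of the first tiling splits into at most $2^{N_1}$ rectangles, according to which first sides contain $x$. Intersect the second tiling with them.

For part 2, make the $X_i$ disjoint and tile over finitely many of them. The remaining $X_i$ together form one rectangle with $Y$, whose weight is arbitrarily small. ◀

A *grid tiling* is a tiling whose sides are unions of cells of a dyadic grid.

▶ **Lemma 2.2 (Passing to a grid).** *Let $X,Y$ be closed cubes. Suppose $\mu_i\to\mu$ and $\nu_i\to\nu$ weakly, and $p_i\to p$. Let $Z$ be compact and negligible for $(\mu,\nu,p)$, and suppose every subsequential limit of points $z_i\in Z_i$ lies in $Z$. For each $\varepsilon>0$, one fixed grid tiling covers $Z_i$ and has weight below $\varepsilon$ for $(\mu_i,\nu_i,p_i)$, for all large $i$.*

Appendix A gives the proof.

We use standard semialgebraic stratification, dimension theory and choice [5]. The *cells* of a nonzero polynomial $P$ on $\mathbb R^t$ are the components of $\{P\ne0\}$. We need two facts about them.

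**(P1)** If $\deg P\le\Delta$, there are $O(\Delta^t)$ cells. The zero set of a nonzero polynomial of degree $h\ge1$ meets $O(h\Delta^{t-1})$ of them [3].

**(P2)** Take a semialgebraic family of sets of codimension at least $i$ in $\mathbb R^t$, with a finite measure on its parameters. For every $\Delta\ge1$ there is a nonzero polynomial of degree at most $\Delta$ each of whose cells is met by an $O(\Delta^{-i})$ fraction of the family. The constant does not depend on $\Delta$ or on the measure.

For finite collections of varieties of bounded complexity, (P2) is [10, Theorem 0.3]. Our sets lie in such varieties of the same dimension. The conditions "meets a given cell" have finite VC-dimension for fixed $\Delta$, so a finite sample approximates all their measures within $\Delta^{-t}$. Applying the theorem to that sample gives (P2).

## 3 Incidences with large flats are negligible

In this section $0<p\le p'$. Put
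$$K=\frac{1-p'}p,\qquad K'=\frac{1-p}{p'},\qquad \rho=\frac p{p'},\qquad a=\lceil K\rceil+1.$$
Define $f(0)=1+K'$, $f(a-1)=1$, and
$$f(i)=\min\{K',\,1+K'-\rho i\}\qquad(1\le i\le a-2).$$
Let $F(s)=\sum_{i=s}^{a-1}f(i)$, with $F(s)=0$ for $s\ge a$. Every term after $f(0)$ is at most $K'$. Therefore
$$F(s)-F(s+\gamma)\le1+\gamma K'-\rho s\qquad(0\le s\le a-2,\ \gamma\ge1). \tag{3}$$

▶ **Lemma 3.1 (Dimension count).** *$F(0)>D$.*

This calculation is in Appendix C. Appendix B proves the next lemma, which makes a polynomial partition into disjoint rectangles.

▶ **Lemma 3.2 (Disjoint two-sided partition).** *Let $Z\subset X\times Y$, $S:X\to\mathbb R^t$ and $w:\mathbb R^t\times Y\to\mathbb R^b$ be semialgebraic, with $t<K$. Put $W(x,y)=(S(x),w(S(x),y))$. Suppose that the pairs of $Z$ with any fixed $x$ have a $W$-image of codimension at least $i$, and those with any fixed $y$ have a $W$-image of codimension at least $i'$. If*
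$$(1-p)i+(1-p')i'>t+b,$$
*then for every $\varepsilon>0$ there is a nonzero polynomial $P$ such that $\{z\in Z:P(W(z))\ne0\}$ has a tiling of weight below $\varepsilon$.*

Write $y_E$ for the orthogonal projection of $y$ onto a subspace $E$.

▶ **Proposition 3.3 (Flats).** *Let $a\le r\le D$. Let $X$ be the set of $a$-dimensional subspaces of $\mathbb R^r$, and let $Y=[-2,2]^r$. For all $\mu,\nu$, the set $\{(E,y):y\perp E\}$ is negligible.*

*Proof.* We prove the following statement for each integer $s\ge0$.

> Let $Z$ be a semialgebraic set of pairs with $y\perp E$. Let $U$ be a subspace depending semialgebraically on $E$. Suppose that, on $Z$, the values of $U$ form a family of dimension at most $s$, that $\dim U<F(s)$, and that $\dim(E\cap U)\ge a-s$. Then $Z$ is negligible.

By Lemma 3.1, the case $s=0$, $U=\mathbb R^r$ is the proposition. We use induction on $\dim Z$ and, for a given dimension, downward induction on $s$. If $s\ge a-1$, then $F(s)=\max\{a-s,0\}$ forces $Z$ to be empty. So assume $s\le a-2<K$.

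Subsets of smaller dimension are negligible by induction. By stratification and Lemma 2.1, we may assume that $Z$ is a connected analytic manifold on which all maps introduced below are analytic and have constant rank. Write $\operatorname{rk}$ for the rank of a map on $Z$. We may also assume that $U$ is determined by a list $S$ of $t=\operatorname{rk}U\le s$ of its coordinates.

If Lemma 3.2 applies with $\operatorname{rk}W=t+b$, then $Z$ is negligible, because the exceptional set $\{P(W)=0\}$ has smaller dimension.

If all vectors $y$ occurring in $Z$ lie in a linear hyperplane, one rectangle of weight zero covers $Z$. Otherwise, by analyticity, the vectors $y$ of every nonempty open subset span $\mathbb R^r$.

*Case 1: $\operatorname{rk}(U,y)<t+\operatorname{rk}y$.* On each fibre of $y$, the map $S$ has rank at most $t-1$. Apply Lemma 3.2 with $W=S$, $b=0$, $i=t$ and $i'=1$. Its inequality is equivalent to $t<K$.

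*Case 2: $\operatorname{rk}(U,y)=t+\operatorname{rk}y$.* Locally, $y$ has the same image on a fibre of $U$ as on $Z$. Thus
$$\text{the vectors $y$ of every open piece of a $U$-fibre span }\mathbb R^r. \tag{4}$$
Since $U\ne0$, we may assume $y_U\ne0$. Let $w$ be the line through $y_U$. Let $b$ be the rank of $w$ on the fibres of $U$, and let $b-\gamma$ be its rank on the fibres of $E$.

On a fibre of $E$, the line $w$ is orthogonal to the nonzero space $E\cap U$. If $\gamma=0$, this would hold on an open piece of the surrounding $U$-fibre, contrary to (4). Hence $\gamma\ge1$.

Form $W$ from $S$ and $b$ coordinates of $w$, chosen so that $\operatorname{rk}W=t+b$. The codimensions in Lemma 3.2 are at least $i=t+\gamma$ and $i'=b$. That lemma finishes the proof if $tp+bp'<\gamma(1-p)$. We may therefore assume
$$b\ge\gamma K'-\rho s. \tag{5}$$

*Tangential projection.* At $z\in Z$, let $L(z)\subset U$ be spanned by $y_U$ and its derivatives along the $U$-fibre. It has dimension $b+1$. Using only derivatives along the $E$-fibre gives a subspace of codimension $\gamma$ in $L(z)$, and this subspace is orthogonal to $E\cap U$. Put $U'(z)=U\cap L(z)^\perp$. By (3) and (5),
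$$\dim U'<F(s+\gamma),\qquad \dim(E\cap U')\ge a-s-\gamma.$$
By the constant rank theorem, $U'$ is locally an analytic function of $(U,w)$.

It remains to choose one $U'$ for each $E$ from a small family. Choose $b-\gamma$ coordinates of $w$ and rational values for them. Let $Z_0$ consist of the points where these coordinates take these values and have independent differentials along the $E$-fibre. There are countably many such sets $Z_0$, and every $E$-fibre meets one of them.

On $Z_0$, the map $(U,w)$ has rank $t+b-(b-\gamma)\le s+\gamma$. So $U'(Z_0)$ has dimension at most $s+\gamma$. For each $E$ occurring in $Z_0$, choose a point of $Z_0$ above it semialgebraically, and take $U'$ at that point. The statement for $s+\gamma$ now applies to all pairs of $Z$ with these $E$. Lemma 2.1(2) completes the induction. ◀

▶ **Corollary 3.4 (Near incidences).** *Fix $p$ and $r$ as above. For every $\varepsilon>0$ there are $\delta>0$ and $N$ such that, for all $\mu,\nu$, the set $\{(E,y):|y_E|\le\delta\}$ has a tiling of weight below $\varepsilon$ with at most $N$ rectangles.*

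*Proof.* Otherwise take counterexamples with $\delta=1/N\to0$. Pass to weakly convergent measures and apply Proposition 3.3 and Lemma 2.2. ◀

## 4 The zeros of a nonnegative form are negligible

▶ **Proposition 4.1 (Nonnegative forms).** *Let $1\le r\le D$, let $X,Y\subset[-2,2]^r$ be compact, and let $Q\ne0$ satisfy $\langle Qx,y\rangle\ge0$ on $X\times Y$. For all $\mu,\nu,p$, the zero set $Z\subset X\times Y$ of this form is negligible.*

*Proof.* If $r=1$, then $x=0$ or $y=0$ on $Z$, so there is a tiling of weight zero. Assume $r\ge2$ and, by symmetry, $p\le p'$. Then $K=(1-p')/p>2$, where $K=\infty$ is allowed. In this proof put
$$a=\min\{\lceil K\rceil+1,\ r+1\},\qquad t=a-2.$$
Thus $1\le t<K$. Choose $\theta>0$ with $(1-2\theta)(1-p')>tp$.

Vectors with $Q^{\mathsf T}y=0$ lie in a hyperplane and can be covered at weight zero, so we ignore them. Write $Z^y=\{x:(x,y)\in Z\}$, and fix $\varepsilon>0$.

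**Regular sets.** For $\mu(A)>0$, put $\phi(A)=(\operatorname{vol}A)^\lambda/\mu(A)$. If $\phi(A)<\varepsilon$, then $\operatorname{wt}(A\times Y)=O(\varepsilon\mu(A))$. Remove a maximal disjoint family of such sets. It is countable, so all pairs involving its members have a tiling of weight $O(\varepsilon)$. On the remainder, $\phi\ge\varepsilon$ for every subset of positive measure. In particular, there are no atoms.

Call a compact set $A$ of positive measure *regular* if $\phi(A)\le2\phi(A')$ for all $A'\subset A$ of positive measure. In a regular set,
$$\text{every slab of width $w$ has measure }O(w^\lambda)\,\mu(A). \tag{6}$$

Every Borel set $R$ in the remainder splits, up to a null set, into regular sets $A$ with
$$\sum_A\mu(A)\phi(A)^{1/2}\le3\,(\operatorname{vol}R)^{\lambda/2}\mu(R)^{1/2}. \tag{7}$$
To see this, repeatedly remove from the unused part $R'$ a compact set whose $\phi$ is within a factor two of the infimum over subsets of $R'$. Continued transfinitely, this takes countably many steps. Each removed set is regular and has $\phi(A)\le2(\operatorname{vol}R)^\lambda/\mu(R')$. Comparison with $\int_0^{\mu(R)}s^{-1/2}\,ds$ gives (7).

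**Coordinates in a regular set.** John's theorem and the singular value decomposition give linear coordinates $\xi$ with two properties. The set $\operatorname{conv}(A\cup-A)$ lies between the balls of radii $1$ and $\sqrt r$. Also,
$$\langle Qx,y\rangle=\langle\xi,\hat y\rangle,\qquad \hat y_i=\sigma_i\langle e_i,y\rangle,$$
where the $e_i$ are orthonormal and $\sigma_1\ge\dots\ge\sigma_r\ge\sigma_{r+1}=0$. Let $u=(\xi_1,\dots,\xi_{t+1})$.

Take a large $\Delta$, and put $w=\Delta^{-1/\lambda}$. Call $y$ *thin in $A$* if some unit vector $\omega$ satisfies $|\langle\omega,u\rangle|<w^2$ on $Z^y\cap A$. Until $\Delta$ is fixed below, all constants are independent of it.

**Splitting.** We partition $A$ into $O(\Delta^t)$ parts so that, for each thin $y$, the parts meeting $Z^y$ have total measure $O(\mu(A)/\Delta)$.

One part is $\{|u|_\infty<w\}$, which has measure $O(\mu(A)/\Delta)$ by (6). Group the other points by a facet of the cube containing $u/|u|_\infty$. The affine hull of a facet has dimension $t$. As there are no atoms, a Borel displacement by at most $w$ within this hull makes the distribution of these points absolutely continuous. Apply (P2) to the displaced points and take the cells as parts. The zero set has measure zero and joins the first part.

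For a thin $y$, the displaced points $z$ from $Z^y$ satisfy $|\langle\omega,z\rangle|\le Cw$. By (P1), the cells meeting the two boundary hyperplanes have total measure $O(\mu(A)/\Delta)$. The cells between the hyperplanes come from a slab of width $O(w)$, so (6) gives the same bound for them.

Subdivide each part into $O(1)$ sets $R$ with $R-R\subset\frac12\operatorname{conv}(A-A)$. Finally, split each $R$ by (7). The resulting regular sets are the children of $A$.

Start from a splitting of the whole remainder by (7), and iterate. Almost every $x$ gets a chain of cells $A_0(x)\supset A_1(x)\supset\cdots$. By (7) and Cauchy–Schwarz,
$$\int\phi(A_h(x))^{1/2}\,d\mu=O\big((C\Delta^t)^{h/2}\big).$$
By Markov's inequality, finitely many level-$h$ cells with $\phi\le(C'\Delta^t)^h$ contain all but $o(1)$ of the measure as $h\to\infty$. Keep these cells. The other points, together with $Y$, form a rectangle of weight $o(1)$.

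A constant $\delta>0$ will be chosen below. Call $y$ *special in $A$* if $|\hat y|<\delta\sigma_a$. Call it *fat in $A$* if it is neither thin nor special. For each remaining pair $(x,y)\in Z$, consider the cells $A_0(x),\dots,A_{h-1}(x)$. Then $y$ is thin in at least $(1-2\theta)h$ of them, or special in at least $\theta h$, or fat in at least $\theta h$. We tile these three kinds of pairs separately.

**Thin pairs.** For a kept cell $A$, let $B_A$ consist of those $y$ for which $Z^y$ meets $A$ and which are thin in at least $(1-2\theta)h$ of its proper ancestors. Fix $y$ and the set of levels at which it is thin. At each such level, only a fraction $O(1/\Delta)$ of a cell passes to children meeting $Z^y$. Summing over sets of levels and integrating over $y$ gives
$$\sum_A\mu(A)\nu(B_A)\le2^h(C/\Delta)^{(1-2\theta)h}.$$
Also $\operatorname{wt}(A\times B_A)=O(\mu(A)\phi(A)^p\nu(B_A)^{1-p'})$. By concavity, these disjoint rectangles have total weight
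$$O\Big(\big(C''\Delta^{tp-(1-2\theta)(1-p')}\big)^h\Big).$$
Fix $\Delta$ so large that this tends to zero.

**Special pairs.** These occur only when $a\le r$. In that case $p>0$ and $a=\lceil K\rceil+1$, as in Section 3. Put $E_A=\operatorname{span}(e_1,\dots,e_a)$. If $y$ is special in $A$, then $|y_{E_A}|<\delta$.

For fixed $y$ and $\delta$, this last condition is a halfspace in the projection matrix of $E_A$. By the $\varepsilon$-net theorem [11], the $h$ ancestors of each kept cell therefore supply spaces $E^1,\dots,E^J$ such that every $y$ special in $\theta h$ ancestors has $|y_{E^j}|<\delta$ for some $j$. The number $J$ depends only on $r$ and $\theta$.

Apply Corollary 3.4 to the image of $\mu$ under each map $x\mapsto E^j(x)$, and pull back the tiling. Choose the $J$ target weights successively, so that Lemma 2.1 gives a combined weight below $\varepsilon$. Let $\delta$ be the smallest of the $J$ tolerances. Both $\delta$ and the bound on the number of rectangles are independent of $h$.

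**Fat pairs.** This step uses nonnegativity. Partition $Y$ into finitely many classes of diameter at most $\eta$. Write $C_w$ for constants that depend on $w$.

If $y$ is fat in $A$, we can choose $t+1$ points of $u(Z^y\cap A)$, each at distance at least $w^2$ from the span of the earlier ones. The simplex that they span with the origin contains one of $C_w$ fixed balls of radius $1/C_w$.

Suppose $y,y'$ are fat in $A$, lie in the same class, and have the same ball. Put $g=\hat y'-\hat y$. Nonnegativity gives
$$\langle\xi,g\rangle\ge0\ \text{ on }Z^y\cap A,\qquad \langle\xi,g\rangle\le0\ \text{ on }Z^{y'}\cap A.$$
The coordinates of $g$ with index at least $a$ have norm at most $\eta\sigma_a$. Hence the linear form $\sum_{i<a}g_iu_i$ is at least $-\sqrt r\,\eta\sigma_a$ on one simplex and at most $\sqrt r\,\eta\sigma_a$ on the other. Both bounds hold on the common ball. Since $y$ is not special,
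$$|g|\le C_w\eta\sigma_a\le C_w(\eta/\delta)|\hat y|.$$
On $Z^{y'}\cap A$ we have $|\langle\xi,\hat y\rangle|=|\langle\xi,g\rangle|$. Thus the points of $A$ incident to the fat members of one class lie in $C_w$ slabs of width $C_w\eta/\delta$.

Descendants $j$ levels below $A$ have $\xi$-diameter $O(2^{-j})$. By (6), we can fix $\eta$ and $j$, independently of $A$ and $h$, so that the descendants meeting these slabs have total measure at most $\theta\mu(A)/2$.

For one class, let $I_i(x)$ indicate that $x$ lies in such a descendant of $A_i(x)$. This variable is determined at level $i+j$. Its conditional mean at level $i$ is at most $\theta/2$. After subtracting these means, variables at least $j$ levels apart are orthogonal. Chebyshev's inequality gives
$$\mu\Big\{x:\sum_{i<h}I_i(x)\ge\theta h\Big\}=O\big(j/(\theta^2h)\big).$$
So one rectangle per class covers the fat pairs, with total weight $o(1)$.

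**Conclusion.** Combine the tilings by Lemma 2.1, taking the thin tiling last. The tilings before it have a bounded number of rectangles as $h\to\infty$. Together with the sets removed at the start, whose first sides are disjoint from all the others, we obtain weight $O(\varepsilon)+o(1)$. ◀

## 5 The algorithm and its proof

We first extract a finite step that does not need to know the queries.

▶ **Lemma 5.1 (Query-independent step).** *For every $\varepsilon>0$ and every sufficiently small dyadic $\delta$, there is $c_0>0$ with the following property. Let $1\le r\le D$, let $p+p'=\kappa$, and let the largest absolute entry of $Q$ be one. Let $X,Y$ be sets of centres of $\delta$-grid cells in $[-2,2]^r$, with $\langle Qx,y\rangle\ge-\sqrt\delta$ on $X\times Y$. Let $\nu$ be a distribution on $Y$.*

*Then there are a random $\delta$-grid tiling $\{A_i\times B_i\}$ of $\{(x,y)\in X\times Y:\langle Qx,y\rangle\le\sqrt\delta\}$ and numbers $b_i\in[c_0,1]$ such that*
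$$\sum_ib_i^{1-p}w_i\le\varepsilon\ \text{ always},\qquad \mathbb E\sum_{i:\,x\in A_i}b_i^{-p}w_i\le\varepsilon\ \text{ for every }x\in X, \tag{8}$$
*where $w_i=\max\{\nu(B_i),c_0\}^{1-p'}(\operatorname{vol}A_i\operatorname{vol}B_i)^\lambda$.*

*Proof.* For small $\delta$, every distribution $\mu$ on $X$ admits such a tiling of weight below $\varepsilon/4$. Otherwise, take counterexamples with $\delta\to0$. Pass to a subsequence on which $r$ is fixed, $p$ and $Q$ converge, the measures converge weakly, and the sets converge in Hausdorff distance. The limiting form is nonnegative. Proposition 4.1 and Lemma 2.2 give a contradiction.

Given $\mu$ and its tiling, let $b_i$ be the least power of two that is at least $\max\{\mu(A_i),c_0\}$. The number of rectangles is bounded in terms of $\delta$, so the first inequality in (8) holds for small $c_0$. The $\mu$-average of the second sum is $\sum_i\mu(A_i)b_i^{-p}w_i$, which is at most the first sum.

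There are finitely many choices of a grid tiling and dyadic $b_i$ satisfying the first inequality. The minimax theorem gives a distribution on them satisfying the second. ◀

Fix this lemma with $\varepsilon=1/100$. Its distribution solves a linear program of constant size. Constant-factor approximations to the coefficients and probabilities give (8) with $1/4$ on the right, which is all we need.

Now consider $N\le n$ keys $y\in\mathbb Z^D$ with coordinates $n^{O(1)}$. Queries are integer vectors $x$ in a fixed cube of side $n^{O(1)}$. A query is *valid* if $\langle x,y\rangle\ge0$ for every key.

▶ **Lemma 5.2 (Shared lists).** *Given $1\le T\le n^{O(1)}$, one can build a randomised structure in worst-case time $N^{2-\kappa}n^{O(\lambda)}$. For a valid query $x$, it returns disjoint stored key lists that contain every key with $\langle x,y\rangle\le T$.*

*Each list is a scan list or a block. A block has stored coordinates $\zeta(y)\in[-2,2]^r$, with $r\le D$, and is returned with coefficients $c_i=O(T)$ such that $\langle x,y\rangle=\sum_ic_i\zeta_i(y)$ on it. For each valid query, the query time plus the total length of its scan lists has expectation $N^{1-\kappa}n^{O(\lambda)}$.*

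The constants in the exponents $O(\lambda)$ depend only on $d$ and the coordinate bounds.

*Proof.* A node has a polytope $P$, a key list $B$, and a *budget* $b>0$. The root has the query cube, all keys, and budget $N$. Let $M$ be the matrix of products $\langle x,y\rangle$ with $x\in P\cap\mathbb Z^D$ and $y\in B$. Let $r$ be its rank, and let $V$ be its largest absolute $r\times r$ minor, with $V=1$ if $r=0$. By integrality, $1\le V\le n^{O(1)}$.

*Coordinates.* Find a nonsingular $r\times r$ submatrix. Exchange a row or column whenever this more than doubles the absolute determinant, as in [2]. There are $O(\log n)$ exchanges. Finding the initial submatrix, or an exchange, takes $O(1)$ scans of $B$ and $O(1)$ integer programs over $P$. In fixed dimension, these programs take time polynomial in the description of $P$ [13].

At termination, Cramer's rule gives linear coordinates $\xi(x),\zeta(y)\in[-2,2]^r$ with $\langle x,y\rangle=\langle Q_0\xi,\zeta\rangle$. Here $Q_0$ is the transposed submatrix. Let $\tau$ be its largest absolute entry, or zero if $r=0$.

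*Recursion.* If $b<1$, the node is a scan list. Otherwise, if $\tau\le T/\delta$, it is a block.

In the remaining case put $Q=Q_0/\tau$. Let $Y$ consist of the centres of the grid cells containing the points $\zeta(y)$, and let $\nu$ be the distribution of the keys among them. Let $X$ consist of all centres whose products with $Y$ under $Q$ are at least $-\sqrt\delta$. Apply Lemma 5.1, with $p,p'$ specified below. Rectangle $i$ gives a child with

- polytope $P\cap\xi^{-1}(\overline{\operatorname{conv}}\,A_i)$;
- the keys satisfying $\zeta(y)\in B_i$;
- budget $bb_i$.

Omit children without keys or integer points. A query visits the children with $\xi(x)\in A_i$.

Moving to cell centres changes the form by $O(\delta)$. For small $\delta$, a valid query therefore has its centre in $X$, and every key with $\langle x,y\rangle\le T$ belongs to a visited child. The visited children have disjoint key lists because the rectangles are disjoint.

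*Potential.* For a large constant $R$, define
$$G(s,t)=(1-\kappa/2)(s+t)+(\kappa/2)\sqrt{(s-t)^2+R^2}.$$
Its gradient has the form $(1-p,1-p')$ with $p,p'\ge0$ and $p+p'=\kappa$. A node uses the gradient at $(\ln b,\ln|B|)$. The Hessian is $O(1/R)$, and $G(s,t)\ge\max\{s,t\}+(1-\kappa)\min\{s,t\}$. Give the node potential
$$\Phi=e^{G(\ln b,\,\ln|B|)}\,(V\Gamma^r)^\lambda.$$

If child $i$ has the same rank, its $V\Gamma^r$ is at most $\operatorname{vol}A_i\operatorname{vol}B_i$ times that of its parent. Indeed, minors factor through $Q_0$, and taking a convex hull does not change $\operatorname{vol}$. If the rank drops, the same bound holds for a suitable $\Gamma=n^{O(1)}$, since a grid cell has volume bounded below by a constant.

Replace $\nu(B_i)$ by $\max\{\nu(B_i),c_0\}$, which can only increase $G$. Both arguments of $G$ then change by at most $\ln(1/c_0)$. For large $R$, Taylor's theorem gives $\Phi_i\le2b_i^{1-p}w_i\Phi$. Thus (8) yields
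$$\sum_i\Phi_i\le\frac\Phi2,\qquad \mathbb E\sum_{i\text{ visited}}\frac{\Phi_i}{bb_i}\le\frac\Phi{2b}. \tag{9}$$

Every budget is at least $c_0$, so $\Phi=\Omega(b+|B|)$ at every node. The root has $\Phi\le N^{2-\kappa}n^{O(\lambda)}$. By (9), the depth is $O(\log n)$. Each level adds $O(1)$ inequalities of $O(\log n)$ bits to $P$. A node therefore takes $|B|\operatorname{polylog}n$ time to build, and the first inequality in (9) bounds the total.

A visit costs $\operatorname{polylog}n$ time. We have $\Phi/b=\Omega(1)$ at every node and $\Phi/b=\Omega(|B|)$ at a scan list. The second inequality in (9) bounds the expected query cost. ◀

*Proof of Theorem 1.1.* Round the inputs to multiples of $1/\Lambda$, where $\Lambda=n^{O(1)}$. Changing all scores by at most $\eta$ multiplies each normalised weight by a factor in $[e^{-2\eta},e^{2\eta}]$. For large $\Lambda$, rounding therefore changes (1) by less than $n^{-c}/2$.

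Encode a key as $y=(1,-\Lambda k)$ and a query as $x=(h,\Lambda q)$. Let $H=\Lambda^2\max_j\langle q,k_j\rangle$, an integer. The query is valid when $h\ge H$.

*Insertions and adaptivity.* Keep the keys in groups whose sizes are distinct powers of two, rebuilding when two groups merge [4]. For each group and each power of two $T\le n^{O(1)}$, build $O(\log n)$ independent copies of Lemma 5.2. The total time is $n^{2-\kappa+O(\lambda)}$.

Run a query on the copies in parallel, charging for scan lists, and use the first to finish. By Markov's inequality, each copy finishes within twice its expectation bound with probability at least $1/2$. There are only $n^{O(1)}$ possible queries, and each group is built with fresh randomness after its keys are known. A union bound shows that, with probability at least $1-1/n$, every group is fast on every valid query.

*Finding the maximum.* In each block, store one key from each occupied cell of a sufficiently fine constant grid in the coordinates $\zeta$. The product of a query with any key of the block is then within $T/2$ of its product with a stored key.

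Suppose $0\le h-H\le T$. The lists returned by all groups contain a maximiser. Inspect the scan lists and the stored keys, and let $H'$ be the largest scaled score found. Then $H-H'\le T/2$. The integer $h'=H'+\lfloor T/2\rfloor$ satisfies $0\le h'-H\le T/2$. Starting from a trivial upper bound, $O(\log n)$ rounds find $H$.

*Summing.* Use $h=H$ and $T=\Theta(\Lambda^2\log n)$, large enough that the omitted keys have total weight at most $n^{-c-2}$. After subtraction of the maximum score, the denominator is at least one. Evaluate the scan lists directly.

In a block, the shifted score is $\sum_ig_i\zeta_i$, where $g_i=-c_i/\Lambda^2=O(\log n)$. Write it as
$$z-2\sum_i|g_i|,\qquad z=\sum_i|g_i|\big(2+\operatorname{sign}(g_i)\zeta_i\big)\in[0,O(\log n)]. \tag{10}$$
The Taylor polynomial of $e^z$ of degree $O(\log n)$ has relative error at most $n^{-c-2}$. It is a polynomial in the nonnegative variables $2\pm\zeta_i$, with nonnegative coefficients that depend only on the query and the block.

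For each of its polylogarithmically many possible monomials, store the sum over the block, both unweighted and weighted by $1+v_j$. All terms are nonnegative, so floating-point arithmetic with $O(\log n)$ bits gives the required relative accuracy. The lists are disjoint, so no key is counted twice. The ratio of the two totals, minus one, is the answer.

Taking $\kappa$ close to $2/(m_d+1)$ and then $\lambda$ small proves the time bounds. ◀

## 6 A lower bound for subtraction-free circuits

*Proof of Theorem 1.2.* For the upper bound, fix a fast execution with $c\ge11$, and weight the monomial sums by the unrounded $v_j$. By (10), every coefficient is nonnegative. The denominators do not depend on the values. This gives the required circuit.

For the lower bound put $m=\lfloor m_d\rfloor$ and $R=\lceil n^{4/(m+1)}\rceil$. Choose independent uniform points $a_i\in[-1,1]^{m+1}$ and $b_j\in[0,1]^m$ from the grid of mesh $n^{-2}$. Let $\ell_{ij}=\langle a_i,(1,b_j)\rangle$.

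Key $j$ lists the monomials of degrees one and two in $b_j$, padded with zeros. There are $m(m+3)/2\le d$ such monomials. Choose query $i$ so that its scores equal $-R\ell_{ij}^2$ up to a constant depending on $i$. Let $A$ be the matrix of normalised attention weights.

Call $(i,j)$ *significant* if $R\ell_{ij}^2\le1$, and *close* if $R\ell_{ij}^2\le11\ln n$. A significant pair has $A_{ij}\ge1/(en)$. In a row containing a significant pair, $A_{ij}\ge n^{-10}$ implies that $(i,j)$ is close. The expected number of significant pairs is $\Omega(n^2/\sqrt R)$. So there are $\Omega(n^2/\sqrt R)$ of them with probability $\Omega(1/\sqrt R)$.

*There is no large close rectangle.* If all pairs in $I\times J$ are close, multiplying determinants gives
$$\operatorname{vol}\{a_i:i\in I\}\cdot\operatorname{vol}\{(1,b_j):j\in J\}\le n^{-2}\operatorname{polylog}n.$$
One factor is at most $n^{-1}\operatorname{polylog}n$. By Cramer's rule, the points on that side lie in a convex set of Lebesgue volume $n^{-1}\operatorname{polylog}n$ determined by at most $m+1$ of them. If the factor is zero, use the flat that they span.

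A convex set of volume $V$ has grid probability $O(V+n^{-2})$. By Chernoff's inequality and a union bound, with probability at least $1-n^{-2}$ all these sets contain at most $L=\operatorname{polylog}n$ sample points. Fix an outcome with many significant pairs in which every close rectangle has a side of size at most $L$.

*Counting wires.* Let a circuit compute the matrix $\widehat A$. Then $|\widehat A_{ij}-A_{ij}|\le n^{-10}$. Adding $n$ wires makes the outputs sinks, and we may assume there are at most $n^2$ wires. For a node $g$, let $\varphi_g(j)$ be the total path weight from input $j$, and let $\psi_g(i)$ be the total path weight to output $i$.

Call $j$ *heavy at $g$* if $\varphi_g(j)\ge\frac12n^{-4}\max\varphi_g>0$. Call $g$ *wide* if it is an output or has more than $L$ heavy keys. Every input–output path contains a wire from a node that is not wide to a wide node.

A significant pair has $\widehat A_{ij}\ge n^{-2}$. Hence some such wire $g'\to g$, of weight $\omega$, satisfies
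$$\psi_g(i)\,\omega\,\varphi_{g'}(j)\ge n^{-4}.$$
Charge the pair to this wire. All entries of $\widehat A$ are at most two, so $j$ is heavy at $g'$. This leaves at most $L$ choices of $j$.

If $g$ is an output, then $i$ is determined. Otherwise, every $j'$ heavy at $g$ has $\widehat A_{ij'}\ge n^{-8}/2$, so $(i,j')$ is close. There are more than $L$ such keys, which leaves at most $L$ choices of $i$. Each wire is charged at most $L^2$ times, so there are $\Omega(n^2/(L^2\sqrt R))$ wires. ◀

## 7 Scope and remaining questions

The input precision enters through the minors in Lemma 5.2, where a polynomial range of volumes costs only $n^{O(\lambda)}$. The proof does not cover arbitrary real inputs. For each $d$, $c$ and $\varepsilon$, the algorithm contains finitely many constants obtained by compactness. We do not bound them and make no claim of practical efficiency.

Theorem 1.2 concerns a restricted model and gives no lower bound on $\alpha(d)$. When $m_d$ is not an integer, its two exponents differ by $O(1/d)$. The first such dimensions are seven and eight, where we do not know whether $4/3$ is attainable.

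## A Passing to a grid

*Proof of Lemma 2.2.* Take a tiling of $Z$ of weight below $\varepsilon/2$. Its sides generate finite partitions $\{X_j\}$ of $X$ and $\{Y_k\}$ of $Y$. Choose compact sets $X_j'\subset X_j$ and $Y_k'\subset Y_k$ that omit total measure at most $\eta$.

For a dyadic $\theta>0$, let $O_j$ be the union of the $\theta$-grid cells within distance $\theta$ of $X_j'$. Define $O_k'$ from $Y_k'$ in the same way. For small $\theta$, the sets on each side are disjoint. If $X_j\times Y_k$ is outside the tiling, then $X_j'\times Y_k'$ misses the compact set $Z$. So for small $\theta$ the closure of $O_j\times O_k'$ misses $Z$, and therefore misses $Z_i$ for large $i$.

Replace $X_j$ by $O_j$ and $Y_k$ by $O_k'$ in the tiling. Add two disjoint rectangles covering the pairs with $x\notin\bigcup O_j$ or $y\notin\bigcup O_k'$. This grid tiling covers $Z_i$ for large $i$.

Compute its weight using the closures of the sides. As $\theta\to0$, the measures and volumes of the replaced sides converge to those of the corresponding compact sets. Each added rectangle has a side whose closure avoids the compact sets, so its weight is $O(\eta^{1/3})$. The total is below $\varepsilon$ for small $\eta$ and $\theta$. Measures of closed sets are upper semicontinuous under weak convergence, and all exponents of measures exceed $1/3$. The bound therefore holds for large $i$. ◀

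## B Making a polynomial partition disjoint

*Proof of Lemma 3.2.* The volume factors are bounded, so we omit them. Consider $N$ rectangles inside $A\times B$ with disjoint first sides, occupying a fraction $\theta$ of its product measure. Hölder's inequality with weights $1-p'$, $p'-p$ and $p$ bounds their total weight by
$$N^p\,\theta^{1-p'}\operatorname{wt}(A\times B). \tag{11}$$

**An overlapping cover.** Let $\Gamma_x$ and $\Gamma^y$ be the $W$-images of the pairs of $Z$ with fixed $x$ and fixed $y$. Given $A\times B$, apply (P2) to both families and multiply the two polynomials. For each cell, form the rectangle of those $x\in A$ and $y\in B$ whose images meet it. Together these rectangles have weight
$$O\big(\Delta^{t+b-(1-p)i-(1-p')i'}\big)\operatorname{wt}(A\times B).$$
Fix $\Delta$ so that the factor is at most $1/2$, and recurse to depth $h$.

The $L$ leaves give rectangles $A_\ell\times B_\ell$ of total weight at most $2^{-h}$. Let $\Omega_\ell$ be the intersection of the cells on the path to $\ell$. These regions are disjoint. The polynomial $P$ will be the product of all polynomials chosen in this proof. A pair of $Z$ with $P(W)\ne0$ has $W\in\Omega_\ell$ for exactly one $\ell$, and then lies in $A_\ell\times B_\ell$.

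**Removing overlaps.** Put
$$R_{\ell,y}=\{s\in\mathbb R^t:(s,w(s,y))\in\Omega_\ell\}.$$
This is an intersection of $h$ semialgebraic sets of bounded complexity. Its boundary therefore lies in the zero set of a nonzero polynomial of degree $O(h)$. If $t=0$, restricting $B_\ell$ to those $y$ with $R_{\ell,y}\ne\emptyset$ finishes the proof. Assume $t\ge1$.

For each leaf choose polynomials $P_{\ell,0}=1,P_{\ell,1},\dots,P_{\ell,I}$ on $\mathbb R^t$, each dividing the next, with $\deg P_{\ell,j}=O(2^j)$. By (P2), we can arrange that each cell of $P_{\ell,j}$ receives under $S$ an $O(2^{-jt})$ fraction of both $\mu$ and $\mu|_{A_\ell}$.

Say that $y$ *cuts* such a cell if the cell meets both $R_{\ell,y}$ and its complement. By (P1), the level-$j$ cells cut by $y$ carry an $O(h2^{-j})$ fraction of either measure.

For each cell $\sigma$, take the rectangle with first side $A_\ell\cap S^{-1}(\sigma)$ and second side
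$$\{y\in B_\ell:\ \sigma\subset R_{\ell,y},\text{ and $y$ cuts the parent of $\sigma$ if it has one}\}.$$
These rectangles are disjoint over all leaves and levels. By (11), their total weight is at most
$$2^{-h}\sum_{j\ge0}O\big(2^{jtp}(h2^{-j})^{1-p'}\big)=O(h2^{-h}),$$
because $tp<1-p'$.

**The unresolved pairs.** The product $\prod_\ell P_{\ell,I}$ has $O((L2^I)^t)$ cells. Such a cell $\sigma$ lies in one level-$I$ cell $\sigma_\ell$ for each leaf. Pair $S^{-1}(\sigma)$ with all $y$ that cut some $\sigma_\ell$ and satisfy $\sigma_\ell\subset R_{\ell,y}$ for no $\ell$.

These rectangles are disjoint from each other and from the earlier ones. They cover the remaining pairs of $Z$ with $P(W)\ne0$, since the sets $R_{\ell,y}$ are disjoint for fixed $y$. Their product measure is $O(Lh2^{-I})$. By (11), their weight is
$$O\big((L2^I)^{tp}(Lh2^{-I})^{1-p'}\big).$$
Choose $h$ large, and then $I$ large. ◀

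## C The dimension count

*Proof of Lemma 3.1.* Write $\kappa=2/(m+1)$, so that $m>m_d\ge2$. Put $u=K-1$ and $v=K'-1$. Then $\rho=v/u\le1$, and the harmonic mean of $u$ and $v$ is $g=m-1>1$. Hence $u\ge g$, $u+v\ge2g$ and $uv\ge g^2$. In this notation,
$$F(0)=3+v+\Sigma,\qquad \Sigma=\sum_{i=1}^{\lceil u\rceil}f(i),\qquad f(i)=1+\min\{v,\,1+\rho(u-i)\}.$$
Write $u=k+\theta$ with $k$ an integer and $0\le\theta<1$. If $\theta>0$, the last term of $\Sigma$ is at least $1+\min\{v,\theta\}$.

Suppose $v\le1$. The first $k$ terms equal $1+v$, so $\Sigma\ge u(1+v)$. Thus
$$F(0)\ge3+2g+g^2\ge3+(5g+g^2)/2.$$

Suppose $v>1$. The formula for $f$ is concave, and takes the values $1+v$ at $1$ and $2$ at $u$. So $f(k)\ge2+\theta(v-1)/k$. By concavity, the first $k$ terms sum to at least $k(v+3)/2+\theta(v-1)/2$. The extra term, when present, is at least $2\theta$. Hence $\Sigma\ge u(v+3)/2$, and again $F(0)\ge3+(5g+g^2)/2$.

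This bound equals $(m+1)(m+2)/2$, which exceeds $d+1$ when $d\ne6$.

For $d=6$ we need $F(0)>7$. Here $u>1$ and $v=g(1+\rho)/2>(1+\rho)/2$. The terms through $f(2)$ give $F(0)\ge4+2v+f(2)$.

- If $\rho\ge1/2$, this equals $6+3v-2\rho>7.5-\rho/2\ge7$.
- If $1/3\le\rho<1/2$, it equals $5+3v>6.5+1.5\rho\ge7$.
- If $\rho<1/3$, it exceeds $6.5$. Also $u=v/\rho>2$, so there is a further term $f(3)\ge1$. ◀
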